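# Shallow neural estimators are efficient at polynomial cost exactly for analytic parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural estimator is a network, trained on simulations, that maps $m$ replicates from a statistical model to a parameter of interest. For fully connected networks, the known guarantee of Bayes efficiency requires superexponentially many neurons and simulations, and the exact solution of a non-convex training problem. We determine the risk of networks with one hidden layer. At width $n$, it is bounded on both sides by a Cramér–Rao functional in which the mean of the estimator must be a polynomial of degree of order $\log n$. The upper bound holds in every regular analytic model and is attained by stochastic gradient descent. The lower bound holds for Gaussian random fields with unrestricted weights, and for max-stable models with polynomially bounded weights. This yields a dichotomy. Analytic parameters are estimated with full Bayes efficiency at polynomial width, simulation budget and training time. For all other parameters, polynomial width gives no polynomial rate. For the nugget standard deviation of a Gaussian field, the optimal risk is of exact order $(\log n)^{-3}+m^{-3/4}$.

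## 1 Introduction

Let $\{P_\theta\}_{\theta\in\Theta}$, $\Theta\subset\mathbb R^p$, be a family of distributions on $\mathbb R^d$. From independent replicates $Z=(Z^1,\dots,Z^m)$ we wish to estimate a quantity $g(\theta)$. Given a prior $\Pi$, an estimator $f$ has risk

$$R(f)=\int_\Theta \mathbb E_\theta\{f(Z)-g(\theta)\}^2\,\Pi(d\theta),$$

which is smallest for the posterior mean $f_m^*$.

For Gaussian fields and max-stable processes, the posterior is hard to compute while simulation is cheap. Neural estimators exploit this by regressing $g(\theta)$ on $Z$ over $N$ simulated data sets (Gerber and Nychka, 2021; Lenzi et al., 2023; Sainsbury-Dale et al., 2024).

Rödder et al. (2025) proved the consistency of this method for fully connected networks, building on universal approximation by one hidden layer. Their analysis gives Bayes efficiency with a width of order $\eta_m^{-m}$ and more than $\eta_m^{-Km^2}$ simulations, where $\eta_m=o(R(f_m^*))$. It leaves aside the training algorithm, and it poses pointwise consistency and asymptotic normality as open questions.

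Later work avoids the exponential cost by changing the architecture. Li and Tang (2026) obtain polynomial training sizes with learned summary statistics, and Jiang et al. (2026) prove efficiency for Deep Sets. Both study exact or approximate empirical risk minimizers. Li and Yang (2026) use analyticity to reduce network sizes in a related setting. These results do not tell us whether the cost found for the plain shallow network is real.

We show that the answer depends on $g$, and we identify the dividing line. Let $I_\theta$ be the Fisher information and $\mathcal Q_k$ the polynomials in $\theta$ of degree at most $k$. Define

$$\Lambda(k,m)=\min_{Q\in\mathcal Q_k}\int_\Theta\Big\{(Q-g)^2+\frac1m\nabla Q^\top I_\theta^{-1}\nabla Q\Big\}\,d\Pi. \tag{1}$$

Our main result, Theorem 6.1, states that up to small remainders

$$\Lambda(C\log n,m)\ \le\ \text{optimal risk at width } n\ \le\ \Lambda(c\log n,m). \tag{2}$$

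A hidden layer of width $n$ is thus worth a polynomial of degree about $\log n$ in the parameter. This has three consequences.

First, if $g$ is real analytic, then polynomial width and polynomially many simulations give Bayes efficiency. The guarantee applies to the output of an explicit stochastic gradient algorithm, which needs no pooling layer, summary statistics or likelihood. The trained estimator is uniformly consistent, and it is asymptotically normal in prior probability.

Second, analyticity is necessary for Gaussian covariance models and, with polynomially bounded weights, for the standard max-stable models. For any other $g$, even an infinitely differentiable one, polynomial width gives no polynomial rate.

Third, both cases arise in practice. Take a Matérn field whose nugget standard deviation has a uniform prior on $[0,1]$. One hidden layer needs $\exp\{\Theta(m^{1/4})\}$ neurons to reach the Bayes rate, whereas two hidden layers need only $3m+1$. Depth does not remove the obstruction for networks trained in the kernel regime.

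The closest work in approximation theory concerns depth separation. Eldan and Shamir (2016) and Daniely (2017) exhibit functions that are hard for one hidden layer, and Bortolotto et al. (2026) do so for sums of ridge functions under the Gaussian measure. Safran et al. (2019) and Venturi et al. (2022) show that polynomial width can suffice at fixed accuracy. Efficiency requires an accuracy that improves with the input dimension, and (2) describes every target in that regime. Our upper bound follows Safran et al. (2019) in passing through polynomials. Other borrowed tools are credited where they are used.

## 2 Setup and risk decomposition

### 2.1 Setup and notation

The target $g:\Theta\to\mathbb R$ is bounded and measurable. Vector targets can be treated coordinatewise. We write

$$D=md,\qquad R_\theta(f)=\mathbb E_\theta\{f(Z)-g(\theta)\}^2,\qquad b_f(\theta)=\mathbb E_\theta f(Z),$$

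and call $b_f$ the mean function of $f$. The norm of $L^2(\Pi)$ is $\|\cdot\|_\Pi$, and $\Theta^r=\{\zeta\in\mathbb C^p:\operatorname{dist}(\zeta,\Theta)<r\}$. Positive constants $c,C$ may change from line to line. They may depend on the model, the prior and $g$, but not on $m,n,N$ or a degree $k$. Degree bounds need not be integers.

**Assumption 2.1.** The set $\Theta$ is a compact box with non-empty interior. The density of $\Pi$ lies between two positive multiples of a product of rescaled Beta densities.

Let $\mathcal S_n$ be the class of functions

$$f(z)=\sum_{i=1}^n h_i(w_i^\top z),\qquad z\in\mathbb R^D,$$

where the $w_i$ are arbitrary and the $h_i$ are measurable with at most exponential growth. It contains all networks with one hidden layer of width $n$, a linear output and any of the usual activations.

Let $\sigma(t)=\max(t,0)$. We denote by $\mathcal S_n^{\rm b}\subset\mathcal S_n$ the ReLU networks $a_0+\sum_{i\le n}a_i\sigma(w_i^\top z-\beta_i)$ whose weights and biases are all at most $n$ in absolute value.

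### 2.2 Error decomposition

Put $R^*_{n,m}=\inf_{f\in\mathcal S_n}R(f)$. Following Rödder et al. (2025), we split the risk of a trained network $\hat f\in\mathcal S_n$ as

$$R(\hat f)=\underbrace{R(f_m^*)}_{\text{Bayes risk}}+\underbrace{R^*_{n,m}-R(f_m^*)}_{\text{approximation error}}+\underbrace{R(\hat f)-R^*_{n,m}}_{\text{generalization and optimization error}}.$$

Sections 3, 4 and 5 treat these terms in turn, and Section 6 combines them. Proofs are in the appendices.

### 2.3 Examples

*Gaussian random fields.* A *Gaussian covariance model* is a family $P_\theta=\mathcal N(0,\Sigma_\theta)$ such that, near $\Theta$, the map $\theta\mapsto\Sigma_\theta$ is a real analytic injective immersion into the positive definite matrices. The main example is a field with a nugget effect, observed at $d\ge2$ distinct sites with distances $h_{ij}$:

$$(\Sigma_\theta)_{ij}=\tilde C(h_{ij})+\tau^2\mathbf 1\{i=j\},\qquad \theta_1=\tau^2\ge 0. \tag{3}$$

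Here $\tilde C$ is either the Matérn correlation with fixed smoothness and range $\theta_2>0$, or the powered exponential $\exp\{-(h/\theta_2)^{\theta_3}\}$ with $0<\theta_3<2$.

*Max-stable distributions.* These have unit Fréchet margins and distribution function $\exp\{-V_\theta(z)\}$. The logistic model has $V_\theta(z)=(\sum_jz_j^{-1/\theta})^\theta$ with $d\ge 2$ and $\Theta\subset(0,1)$. The Brown–Resnick model is specified by the variogram $\Gamma_{ij}=\theta_1h_{ij}^{\theta_2}$, with $\Theta\subset(0,\infty)\times(0,2)$.

For the powered exponential and Brown–Resnick models we assume at least two distinct non-zero distances.

## 3 Bayes risk

Our regularity condition concerns the dependence on $\theta$. It requires no smoothness in the observation and no finite mean.

**Assumption 3.1.** There are $r>0$, a Borel set $\mathcal Z\subset\mathbb R^d$ and a jointly measurable function $p_\zeta(z)$ on $\Theta^r\times\mathcal Z$ with the following properties.

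1. The map $\zeta\mapsto p_\zeta(z)$ is holomorphic for each $z$, and $\sup_\zeta\int|p_\zeta(z)|\,dz<\infty$.
2. For real $\theta$, the function $p_\theta$ is strictly positive on $\mathcal Z$ and is the density of $P_\theta$.
3. On $\Theta$, the map $\theta\mapsto P_\theta$ is injective and $I_\theta$ is non-singular.
4. For some $a\in(0,1]$ we have $\sup_{\theta\in\Theta}\mathbb E_\theta|Z^1|^a<\infty$.

Let $\varphi_\theta=I_\theta^{-1}\nabla\log p_\theta$ and $\bar\varphi_\theta=m^{-1}\sum_i\varphi_\theta(Z^i)$. For $h\in C^1(\Theta)$ define

$$\mathcal V(h)=\int\nabla h^\top I_\theta^{-1}\nabla h\,d\Pi,\qquad J_m(h)=\|h-g\|_\Pi^2+\mathcal V(h)/m .$$

**Lemma 3.2.** *Under Assumption 3.1, $I_\theta$ is continuous on $\Theta$, and every bounded estimator satisfies $R(f)\ge J_m(b_f)$. In a Gaussian covariance model this inequality also holds for all $f\in\mathcal S_n$.*

Minimizing $J_m$ over all functions gives the optimal-bias bound of Young and Westerberg (1971) and Ben-Haim and Eldar (2009). The quantity (1) is its minimum over $\mathcal Q_k$. We record a classical consequence in the form that we need.

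**Proposition 3.3.** *Let Assumptions 2.1 and 3.1 hold and let $g\in C^1(\Theta)$. Then $\liminf_m mR(f_m^*)\ge\mathcal V(g)$. If bounded, possibly randomized, estimators satisfy $mR(f_m)\to\mathcal V(g)$, then*

$$m\,\mathbb E\{f_m(Z)-g(\theta)-\nabla g(\theta)^\top\bar\varphi_\theta\}^2\to0, \tag{4}$$

*where the expectation is over $\theta\sim\Pi$, the data and the randomization.*

**Lemma 3.4.** *The fields (3) are Gaussian covariance models. All models of Section 2.3 satisfy Assumption 3.1.*

## 4 Approximation error

### 4.1 Lower bounds

The mean function of an arbitrary estimator can vary on the scale $m^{-1/2}$. We show that for a shallow network it extends to a complex neighborhood of $\Theta$, with a bound in which $m$ does not appear.

**Theorem 4.1.** *Let $f\in\mathcal S_n$, let $\Sigma_0$ be a positive definite $D\times D$ matrix, and put $\Sigma=\Sigma_0^{1/2}(\mathrm{Id}+H)\Sigma_0^{1/2}$. The mean $\mathbb E_\Sigma f$ under $\mathcal N(0,\Sigma)$ extends holomorphically to all complex symmetric $H$ with $\|H\|_{\rm op}<1$, and*

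$$|\mathbb E_\Sigma f-\mathbb E_{\Sigma_0}f|^2\le n\big\{(1-\|H\|_{\rm op}^2)^{-1/2}-1\big\}\operatorname{Var}_{\Sigma_0}(f). \tag{5}$$

For general $f$ and real $H$, the Chapman–Robbins inequality has the factor $\det(\mathrm{Id}-H^2)^{-1/2}-1$, which can be exponential in $D$. In (5) the dimension is absent and the width enters linearly.

The constant is sharp. For $\Sigma_0=\mathrm{Id}$, $H=s\,\mathrm{Id}$ and $n\le D$, equality holds when $f$ is the sum of the likelihood ratios of $n$ coordinates. The proof uses the Hermite tensors of the network (see Mondelli and Montanari, 2019) and a comparison of trace and rank, as in Vybíral (2020).

**Proposition 4.2.** *In a Gaussian covariance model satisfying Assumption 2.1, for all $m\ge1$ and $n\ge2$,*

$$R^*_{n,m}\ge(1+1/n)^{-2}\Lambda(C\log n,m).$$

For other models we use characteristic functions and bound the weights.

**Assumption 4.3.** For some $r>0$, the function $\hat p_\zeta(u)=\int e^{iu^\top z}p_\zeta(z)\,dz$ satisfies $|\hat p_\zeta(u)|\le1$ for all $\zeta\in\Theta^r$ and $u\in\mathbb R^d$.

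A condition of this type is needed. In the model $\mathcal N(\theta,1)$, the Bayes estimator of every target is a single ridge function of the data.

**Proposition 4.4.** *Under Assumptions 2.1, 3.1 and 4.3, every $f\in\mathcal S_n^{\rm b}$ with $n\ge\max(m,2)$ satisfies*

$$R(f)^{1/2}\ge\Lambda(C\log n,m)^{1/2}-1/n .$$

**Lemma 4.5.** *Assumption 4.3 holds for all models of Section 2.3. It also holds under Assumption 3.1 whenever $\mathbb E_\theta Z^1$ does not depend on $\theta$ and $\sup_\zeta\int|z|^2|p_\zeta(z)|\,dz<\infty$.*

### 4.2 Upper bound

The matching upper bound uses hidden units drawn from a fixed distribution. Let

$$\omega(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\max(1-|t|,0).$$

Draw independently:

- an integer $L\ge0$ with $\mathbb P(L=l)=2^{-l-1}$;
- indices $j_1,j_2,\dots$ uniform on $\{1,\dots,m\}$;
- standard normal vectors $u_1,u_2,\dots\in\mathbb R^d$;
- a standard Cauchy variable $\beta$.

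The random unit is

$$x(z)=\omega(w^\top z-\beta),\qquad w^\top z=\sum_{l=1}^Lu_l^\top z^{j_l}. \tag{6}$$

On average it reads at most one replicate. The geometric order is borrowed from Kar and Karnick (2012), and the random indices from incomplete $U$-statistics (Blom, 1976).

For a bounded real function $\alpha$ of these draws, put $f_\alpha(z)=\mathbb E[\alpha\,x(z)]$.

**Proposition 4.6.** *Under Assumptions 2.1 and 3.1 there is $c\in(0,1/4]$ with the following property. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $2\le n\le\exp(m^{1/4})$, some $\alpha$ with $\|\alpha\|_\infty\le C_\varepsilon n^{1/8}$ satisfies*

$$R(f_\alpha)\le\Big\{1+\varepsilon+C_\varepsilon\frac{(\log n)^2}{\sqrt m}\Big\}\Lambda(c\log n,m)+C_\varepsilon n^{-c}. \tag{7}$$

The constant $c$ does not depend on $\varepsilon$. For this reason a single polynomial width will give full efficiency, even when the model has no finite-dimensional sufficient statistic.

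## 5 Generalization and optimization error

We train the network as follows.

1. Draw $n$ independent units $x_1,\dots,x_n$ from (6) and put $X=n^{-1/2}(x_1,\dots,x_n)^\top$.
2. Set $a_1=0\in\mathbb R^n$. For $t=1,\dots,N$, simulate $\theta_t\sim\Pi$ and $Z_t\sim P_{\theta_t}^m$, and update
$$a_{t+1}=a_t-N^{-1/2}\{a_t^\top X(Z_t)-g(\theta_t)\}X(Z_t).$$
3. Return $\hat f=N^{-1}\sum_{t=1}^Na_t^\top X$.

This is averaged stochastic gradient descent on the output layer. The result lies in $\mathcal S_n$ and is a ReLU network of width $3n$. Apart from simulation, the expected cost is $O(nN)$ operations.

The next bound combines the sampling argument of Barron (1993) and Rahimi and Recht (2008) with the online inequality of Cesa-Bianchi et al. (1996).

**Proposition 5.1.** *For $N\ge2$ and every bounded $\alpha$,*

$$\mathbb E R(\hat f)\le\frac{R(f_\alpha)+\|\alpha\|_\infty^2(n^{-1}+N^{-1/2})}{1-N^{-1/2}},$$

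*where the expectation is over the units and the training data.*

## 6 Statistical guarantees for shallow neural estimators

### 6.1 Risk and Bayes efficiency

Combining the previous sections gives the precise form of (2).

**Theorem 6.1.** *Let Assumptions 2.1 and 3.1 hold. There are $c,C>0$ such that the following statements are true.*

*(i) For every $\varepsilon>0$, all $2\le n\le\exp(m^{1/4})$ and all $N\ge n$,*

$$R^*_{n,m}\le\mathbb ER(\hat f)\le\Big\{1+\varepsilon+C_\varepsilon\frac{(\log n)^2}{\sqrt m}\Big\}\Lambda(c\log n,m)+C_\varepsilon n^{-c}.$$

*(ii) In a Gaussian covariance model, $R^*_{n,m}\ge(1+1/n)^{-2}\Lambda(C\log n,m)$ for all $n\ge2$.*

*(iii) Under Assumption 4.3, $R(f)^{1/2}\ge\Lambda(C\log n,m)^{1/2}-1/n$ for all $n\ge\max(m,2)$ and $f\in\mathcal S_n^{\rm b}$.*

Polynomial width corresponds to a degree of order $\log m$. Such degrees give polynomial accuracy only for analytic functions, which leads to the dichotomy.

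**Theorem 6.2.** *Let Assumptions 2.1 and 3.1 hold.*

*(i) Suppose that $g$ is real analytic near $\Theta$. For every sufficiently large fixed $\kappa$, the network trained with $n=N=\lceil m^\kappa\rceil$ satisfies*

$$\lim_{m\to\infty}m\,\mathbb ER(\hat f)=\lim_{m\to\infty}mR(f_m^*)=\mathcal V(g).$$

*It also satisfies the expansion (4) and, for large $m$,*

$$\sup_{\theta\in\Theta}\mathbb ER_\theta(\hat f)\le C_\kappa(\log m)^C/m. \tag{8}$$

*(ii) Suppose that $R(f_m)=O(m^{-\gamma})$ for some $\gamma>0$, and let $n=\lceil m^\kappa\rceil$ for some $\kappa>0$. Assume either that the model is a Gaussian covariance model and $f_m\in\mathcal S_n$, or that Assumption 4.3 holds and $f_m\in\mathcal S_n^{\rm b}$. Then $g$ agrees almost everywhere with a function that is real analytic near $\Theta$.*

For non-constant analytic $g$, part (i) gives $R(\hat f)/R(f_m^*)\to1$ in probability, because this ratio is at least one. This is the efficiency criterion of Rödder et al. (2025).

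By (4), the law of $\sqrt m\{\hat f(Z)-g(\theta)\}$ given $\theta$ converges to $\mathcal N(0,\nabla g^\top I_\theta^{-1}\nabla g)$ in prior probability. By (8), the estimator is consistent at every parameter. Lemmas 3.4 and 4.5 show that both parts apply to all our examples.

### 6.2 Discussion of convergence rates and depth

The field (3) is analytic in $\tau^2$, but it is usually parametrized by $\tau$. For a shallow network this distinction decides the rate.

**Corollary 6.3.** *In model (3), let $g=\tau$. Let $\tau$ be independent of the other parameters, whose prior satisfies Assumption 2.1.*

*(i) If $\tau$ is uniform on $[0,1]$, then for all $n,m\ge2$,*

$$R^*_{n,m}\asymp(\log n)^{-3}+m^{-3/4},\qquad R(f_m^*)\asymp m^{-3/4}.$$

*A ReLU network with two hidden layers and $3m+1$ neurons has risk $O(m^{-3/4})$.*

*(ii) Let $\tau$ be uniform on $[\delta,1]$, with $\delta>0$ sufficiently small. If $R^*_{\lceil m^\kappa\rceil,m}=O(1/m)$, then $\kappa\ge c/\delta$, where $c$ does not depend on $\delta$.*

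In part (ii) the target is analytic. Hence no universal exponent is possible in Theorem 6.2(i).

The two-layer network in part (i) has weights adapted to the problem. If deep networks are instead trained in the neural tangent kernel regime (Jacot et al., 2018), the obstruction returns, with training time in place of width. Ghorbani et al. (2021) prove related barriers for kernels in terms of polynomials of the data. Write $E_k=\min_{Q\in\mathcal Q_k}\|g-Q\|_\Pi$.

**Proposition 6.4.** *Consider a Gaussian covariance model and positive definite kernels*

$$\mathcal K(z,z')=F\big(|z|^2/D,\ |z'|^2/D,\ z^\top z'/D\big).$$

*Suppose that $F$ does not depend on $m$, grows at most polynomially, and is real analytic on $\{(x,x',y):x,x'>0,\ y^2<xx'\}$. This covers the neural tangent kernel of a fully connected network of any fixed depth with a non-constant Lipschitz activation. Then every $f$ in the Hilbert space of $\mathcal K$ satisfies*

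$$R(f)^{1/2}\ge E_k-C\|f\|_{\mathcal K}\,e^{-ck},\qquad 0\le k\le m,$$

*with constants that also depend on $F$. In the setting of Corollary 6.3(i), kernel gradient flow on the empirical risk, started at zero, has $R(f_t)\ge c\{\log(2+t)\}^{-3}$ for every time $t$, every $m$ and every training set.*

## 7 Conclusion

For shallow neural estimators, the cost of efficiency is governed by how well polynomials approximate the target. It is polynomial for analytic targets, including in heavy-tailed models with intractable likelihoods. For a target as simple as a nugget standard deviation, it is stretched exponential.

Several questions remain. The constants $c$ and $C$ in (2) differ, so we do not identify the best exponent $\kappa$. The lower bounds for one hidden layer assume a linear output, and do not cover the additional clipping layer of Rödder et al. (2025). For max-stable models they also require bounded weights. Finally, we prove normality in prior probability only, and the uniform bound (8) loses a logarithmic factor.

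## A Proofs of general results

We use four standard facts about polynomials. The last two assume Assumption 2.1.

**(P1)** Let $K\subset\mathbb C^q$ be compact, and either convex or contained in $\mathbb R^q$. Let $W\supset K$ be open. Every bounded holomorphic $F$ on $W$ is, uniformly on $K$, within $Ce^{-ck}\sup_W|F|$ of a polynomial of degree at most $k$. The constants depend only on $K$ and $W$ (Siciak, 1962; Pleśniak, 1972). Applying this on the closure of $\Theta^{r/2}$ and using Cauchy's estimate gives the same bound in $C^1(\Theta)$ for functions on $\Theta^r$. To approximate real functions on real sets, we take real parts of the coefficients.

**(P2)** If a polynomial of degree at most $k$ is bounded by one on a fixed real ball, then the absolute values of its coefficients sum to at most $e^{Ck}$.

**(P3)** For $Q\in\mathcal Q_k$,

$$\|\nabla Q\|_\Pi\le Ck^2\|Q\|_\Pi,\qquad \sup_\Theta|Q|\le C(1+k)^C\int|Q|\,d\Pi.$$

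These are the weighted Markov and Nikolskii inequalities (Mastroianni and Totik, 2000), applied in each coordinate.

**(P4)** If $E_k=O(\varrho^{-k})$ with $\varrho>1$, then $g$ agrees almost everywhere with a function holomorphic near $\Theta$. For $p=1$, this function is holomorphic inside the Bernstein ellipse of $\Theta$ with parameter $\varrho$. This is Bernstein's inverse theorem. It applies in $L^2(\Pi)$ because, by (P3), successive projections of $g$ differ by $O(k^C\varrho^{-k})$ uniformly on $\Theta$.

### A.1 Bayes risk

**Proof of Lemma 3.2.** By the mean value property and Cauchy's estimates, we may decrease $r$ so that $p_\zeta(z)$ and its first two derivatives are bounded on $\Theta^r$ by one integrable function $\bar p(z)$. The identity theorem gives $\int p_\zeta=1$. Decreasing $r$ again, we have

$$\int p_\zeta\,dz=1,\qquad\int|p_\zeta|\,dz\le5/4,\qquad\zeta\in\Theta^r. \tag{9}$$

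For $\theta\in\Theta$, a unit vector $v$ and $|t|<r$, positivity gives $0\le p_\theta+t\,\partial_vp_\theta+t^2\bar p/2$. Taking $t=-c\,\partial_vp_\theta/\bar p$ with $c$ small yields $|\nabla p_\theta|^2/p_\theta\le C\bar p$.

By dominated convergence, $\sqrt{p_\theta}$ and $\nabla p_\theta/\sqrt{p_\theta}$ are continuous maps from $\Theta$ to $L^2(dz)$. Hence $I_\theta$ is continuous, and so is $\theta\mapsto\varphi_\theta\sqrt{p_\theta}\in L^2(dz)$.

For the stated $f$ we may differentiate under the integral, which gives

$$\mathbb E_\theta[f\bar\varphi_\theta]=I_\theta^{-1}\nabla b_f/m. \tag{10}$$

Since $\bar\varphi_\theta$ has mean zero and covariance $I_\theta^{-1}/m$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_\theta f\ge\nabla b_f^\top I_\theta^{-1}\nabla b_f/m$. Add the squared bias and integrate. ∎

**Proof of Proposition 3.3.** Consider a subsequence along which $mR(f_m)$ is bounded. Let $b_m$ be the mean function, averaged over any randomization. By Lemma 3.2, $b_m\to g$ in $L^2(\Pi)$ and $\nabla b_m$ is bounded in $L^2(\Pi)$.

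Integration by parts against test functions supported in the interior of $\Theta$ identifies every weak limit of $\nabla b_m$ as $\nabla g$. By (10), the left side of (4) equals

$$mR(f_m)-2\int\nabla b_m^\top I_\theta^{-1}\nabla g\,d\Pi+\mathcal V(g)=mR(f_m)-\mathcal V(g)+o(1).$$

This expression is non-negative and $f_m^*$ is bounded, so both claims follow. ∎

### A.2 Approximation error

**Proof of Theorem 4.1.** After a linear change of variables and a rescaling of the $h_i$, we may assume that $\Sigma_0=\mathrm{Id}$ and $|w_i|=1$. Expand $h_i=\sum_lc_{i,l}\mathsf H_l$ in orthonormal Hermite polynomials, and put

$$M_j=\sum_{i=1}^nc_{i,2j}\,w_i^{\otimes j}(w_i^{\otimes j})^\top .$$

This matrix has rank at most $n$. Orthogonality of the Hermite polynomials gives

$$\operatorname{Var}_{\Sigma_0}f=\sum_{l\ge1}\sum_{i,i'}c_{i,l}c_{i',l}(w_i^\top w_{i'})^l\ge\sum_{j\ge1}\|M_j\|_F^2,$$

because each inner sum is non-negative and equals $\|M_j\|_F^2$ when $l=2j$.

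For $|s|<1$, the density of $\mathcal N(0,1+s)$ relative to $\mathcal N(0,1)$ is square integrable, so Hermite series can be integrated termwise against it. Under this law, odd Hermite polynomials have mean zero. The mean of $\mathsf H_{2j}$ is $\beta_js^j$, where $\beta_j^2=4^{-j}\binom{2j}{j}$. Taking $s=w_i^\top Hw_i$ for real $H$, we get

$$\mathbb E_\Sigma f-\mathbb E_{\Sigma_0}f=\sum_{j\ge1}\beta_j\sum_ic_{i,2j}(w_i^\top Hw_i)^j=\sum_{j\ge1}\beta_j\operatorname{tr}(M_jH^{\otimes j}).$$

The nuclear norm of $M_j$ is at most $\sqrt n\|M_j\|_F$. Therefore, also for complex $H$,

$$|\operatorname{tr}(M_jH^{\otimes j})|\le\sqrt n\,\|M_j\|_F\|H\|_{\rm op}^j.$$

The series thus converges locally uniformly on $\|H\|_{\rm op}<1$. The Cauchy–Schwarz inequality and the identity $\sum_{j\ge1}\beta_j^2t^{2j}=(1-t^2)^{-1/2}-1$ give (5). ∎

**Proof of Proposition 4.2.** Choose $r$ such that $H=\Sigma_\theta^{-1/2}(\Sigma_\zeta-\Sigma_\theta)\Sigma_\theta^{-1/2}$ has operator norm at most $1/2$ whenever $\theta\in\Theta$ and $|\zeta-\theta|<2r$. The corresponding matrix for the whole sample is $\mathrm{Id}_m\otimes H$, which has the same norm.

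Partition $\Theta$ into finitely many boxes of diameter less than $r$, and let $f\in\mathcal S_n$. Each box has positive prior mass, so it contains a point $\theta^{(l)}$ with $\operatorname{Var}_{\theta^{(l)}}f\le CR(f)$. By Theorem 4.1, $b_f$ extends to the complex ball of radius $2r$ about $\theta^{(l)}$, where

$$|b_f-b_f(\theta^{(l)})|\le C\{nR(f)\}^{1/2}.$$

A non-empty intersection of two such balls is convex and contains a real open set, so the extensions agree. The balls cover the connected set $\Theta^r$. Hence $|b_f-b_f(\theta^{(1)})|\le C\{nR(f)\}^{1/2}$ on $\Theta^r$.

By (P1), for $k=C\log n$ with $C$ large, some $Q\in\mathcal Q_k$ satisfies

$$\|Q-b_f\|_\Pi^2+\mathcal V(Q-b_f)\le R(f)/n^2.$$

The triangle inequality and Lemma 3.2 give $J_m(Q)^{1/2}\le(1+1/n)R(f)^{1/2}$. ∎

**Proof of Proposition 4.4.** Let $\chi(z)=\prod_{j=1}^D\omega(z_j/M)$, where the product runs over all coordinates of the sample. The moment condition gives

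$$\mathbb E_\theta(1-\chi)^2\le\sum_{j=1}^D\mathbb E_\theta\min(1,|Z_j|/M)\le CmM^{-a}.$$

We have $f\chi-g=(f-g)\chi-g(1-\chi)$. The choice $M=(Cn^3)^{1/a}$ therefore ensures

$$R(f\chi)^{1/2}\le R(f)^{1/2}+1/(2n).$$

On the support of $\chi$, each argument $t=w_i^\top z-\beta_i$ is at most $S=n(DM+1)$, so $\sigma(t)=S\,\omega(t/S-1)$. The function $\omega$ is a characteristic function. It follows that $f\chi=\int e^{iu^\top z}\,\nu(du)$ for a complex measure $\nu$ on $\mathbb R^D$ of total variation at most $n+n^2S\le n^C$. By independence and Assumption 4.3,

$$b_{f\chi}(\zeta)=\int\prod_{i=1}^m\hat p_\zeta(u^i)\,\nu(du)$$

is holomorphic and bounded by $n^C$ on $\Theta^r$.

By (P1) and Lemma 3.2, some polynomial $Q$ of degree at most $C\log n$ satisfies $J_m(Q)^{1/2}\le R(f\chi)^{1/2}+1/(2n)$. ∎

**Proof of Proposition 4.6.** Fix $\eta\in(0,1)$ and $0\le k\le m^{1/4}$. Constants without the subscript $\eta$ do not depend on $\eta$.

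Let $\mathcal E$ be the real Schwartz functions on $\mathbb R^d$ with compactly supported Fourier transform. This space is dense in $C_0(\mathbb R^d)$. It therefore separates finite signed measures and is dense in each $L^2(P_\theta)$. A bar denotes an average over the $m$ replicates.

*Step 1: a pilot estimator.* For $\theta\in\Theta$ and a unit vector $v$, non-singularity of $I_\theta$ implies $\partial_vp_\theta\ne0$ in $L^1$. Thus $\partial_v\mathbb E_\theta e\neq0$ for some $e\in\mathcal E$. By compactness, the means of finitely many such functions form an immersion on $\Theta$. They separate all sufficiently close pairs of parameters. By identifiability and compactness, finitely many more functions separate the remaining pairs.

We obtain $\psi\in\mathcal E^q$ such that $\mu(\theta)=\mathbb E_\theta\psi$ is an analytic embedding of a real neighborhood of $\Theta$. Nearest-point projection onto its image, followed by $\mu^{-1}$, defines a real analytic map $\rho$ near $\mu(\Theta)$ with $\rho\circ\mu=\mathrm{id}$. For small $\delta>0$, the map $\rho$ is holomorphic on a complex neighborhood $W$ of

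$$K=\{y\in\mathbb R^q:\operatorname{dist}(y,\mu(\Theta))\le\delta\},$$

and $\rho(W)\subset\Theta^r$. None of these objects depends on $\eta$.

On the event $A=\{|\bar\psi-\mu(\theta)|\le\delta\}$, put $\hat\theta=\rho(\bar\psi)$ and $h=\hat\theta-\theta$. Write $\|Y\|_s=(\mathbb E_\theta|Y|^s\mathbf 1_A)^{1/s}$. Since $|h|\le C|\bar\psi-\mu(\theta)|$ on $A$, Hoeffding's inequality gives, uniformly in $\theta$,

$$\mathbb P_\theta(A^c)\le Ce^{-cm},\qquad\|h\|_s\le C\sqrt{s/m}\quad(s\ge1). \tag{11}$$

*Step 2: a one-step correction.* We use Le Cam's device (van der Vaart, 1998, Section 5.7). Each $\varphi_{\theta_0}$ is within $\eta/4$ of an element of $\mathcal E^p$ in $L^2(P_{\theta_0})$. By the continuity shown in the proof of Lemma 3.2, that element is within $\eta/2$ of $\varphi_\theta$ in $L^2(P_\theta)$ for all $\theta$ near $\theta_0$.

Take a finite partition of unity, approximate its members by polynomials, and center. This gives

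$$\gamma(\theta,z)=\sum_{j=1}^{J}v_j(\theta)\{e_j(z)-\mathbb E_\theta e_j\},\qquad\sup_{\theta\in\Theta}\mathbb E_\theta|\gamma(\theta,Z^1)-\varphi_\theta(Z^1)|^2\le\eta^2,$$

with $e_j\in\mathcal E$ and $\mathbb R^p$-valued polynomials $v_j$. Differentiating $\mathbb E_\theta\gamma(\theta,Z^1)=0$ gives

$$\mathbb E_\theta\nabla\gamma=-\mathbb E_\theta[\gamma\,(\nabla\log p_\theta)^\top]=-\mathrm{Id}+O(\eta).$$

Put $\Delta=\bar\gamma(\hat\theta)$. By Taylor's formula, on $A$,

$$h+\Delta-\bar\varphi_\theta=\{\bar\gamma(\theta)-\bar\varphi_\theta\}+(\mathrm{Id}+\mathbb E_\theta\nabla\gamma)h+\{\nabla\bar\gamma(\theta)-\mathbb E_\theta\nabla\gamma\}h+O_\eta(|h|^2).$$

The two expressions in braces are centered averages, and $\gamma$ and $\nabla\gamma$ are bounded. With (11) we obtain

$$\|h+\Delta-\bar\varphi_\theta\|_2\le\frac{C\eta}{\sqrt m}+\frac{C_\eta}m,\qquad\|\Delta\|_4\le\frac{C_\eta}{\sqrt m}. \tag{12}$$

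*Step 3: estimating the optimal polynomial.* Let $Q$ attain $\Lambda(k,m)$. On $A$, set $T=Q(\hat\theta)+\nabla Q(\hat\theta)^\top\Delta$. Expanding at $\theta$ gives

$$T-g=\{Q-g+\nabla Q^\top\bar\varphi_\theta\}+\nabla Q^\top(h+\Delta-\bar\varphi_\theta)+\sum_{i\ge1}\frac1{i!}\nabla^{i+1}Q\Big[h,\dots,h,\frac h{i+1}+\Delta\Big].$$

Under the joint law of $(\theta,Z)$, the first term has second moment exactly $J_m(Q)=\Lambda(k,m)$. The second term is controlled by (12).

For the sum, (P3) gives $\|\nabla^{i+1}Q\|_\Pi\le(Ck^2)^i\|\nabla Q\|_\Pi$. By Hölder's inequality, (11) and (12), its joint $L^2$ norm on $A$ is at most

$$\frac{C_\eta\|\nabla Q\|_\Pi}{\sqrt m}\sum_{i\ge1}\frac1{i!}\Big(Ck^2\sqrt{\frac im}\Big)^i\le C_\eta\frac{k^2}{\sqrt m}\,\frac{\|\nabla Q\|_\Pi}{\sqrt m},$$

where we used $k^2\le\sqrt m$. Since $\|\nabla Q\|_\Pi^2/m\le C\Lambda(k,m)$, we conclude that

$$\{\mathbb E(T-g)^2\mathbf 1_A\}^{1/2}\le\Big\{1+C\eta+C_\eta\frac{1+k^2}{\sqrt m}\Big\}\Lambda(k,m)^{1/2}=:B. \tag{13}$$

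*Step 4: a polynomial in sample averages.* Since $J_m(Q)\le J_m(0)$, we have $\|Q\|_\Pi\le2\|g\|_\infty$. By (P2) and (P3), $Q$ and $\nabla Q$ are bounded by $Ce^{Ck}$ on $\Theta^r$. Hence

$$T=G_0(\bar\psi)+\sum_{j=1}^JG_j(\bar\psi)\,\bar e_j,$$

where each $G_j$ is holomorphic on $W$ and bounded there by $C_\eta e^{Ck}$.

By (P1), we can replace each $G_j$ by a polynomial of degree at most $Ck$, with error at most $C_\eta e^{-k}$ on $K$. Call the resulting statistic $T'$. It is defined for all samples. By (P2), its coefficients have absolute sum at most $C_\eta e^{Ck}$. As $\psi$ and the $e_j$ are bounded, $|T'|\le C_\eta e^{Ck}$ everywhere.

The event $A^c$ thus contributes at most $C_\eta e^{Ck-cm}\le C_\eta e^{-k}$ to the root risk. With (13),

$$R(T')^{1/2}\le B+C_\eta e^{-k}.$$

*Step 5: representation by random units.* Each $e\in\mathcal E$ can be written as $e(z)=\mathbb E[a_e(u_1)e^{iu_1^\top z}]$ with $a_e$ bounded. For any $e^{(1)},\dots,e^{(l)}\in\mathcal E$, independence of the draws in (6) gives

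$$\bar e^{(1)}\cdots\bar e^{(l)}=\mathbb E\Big[2^{l+1}\mathbf 1\{L=l\}\prod_{s=1}^la_{e^{(s)}}(u_s)\,e^{iw^\top z}\Big].$$

Each monomial of $T'$ has at most $Ck+1$ factors, and at most one of them depends on $\eta$. Therefore $T'(z)=\mathbb E[\Xi\, e^{iw^\top z}]$, where $\Xi$ is independent of $\beta$ and $\|\Xi\|_\infty\le C_\eta e^{Ck}$.

Next, $\int e^{i\beta}\omega(t-\beta)\,d\beta=\omega_0e^{it}$ with $\omega_0=2(1-\cos1)$. Restricting this integral to $|\beta|\le M$ leaves it unchanged for $|t|\le M-1$, and keeps it bounded by one for all $t$. Define

$$\alpha=\omega_0^{-1}\operatorname{Re}(\Xi e^{i\beta})\,\pi(1+\beta^2)\,\mathbf 1\{|\beta|\le M\}.$$

Then $|f_\alpha(z)-T'(z)|\le C\|\Xi\|_\infty\,\mathbb P(|w^\top z|>M-1)$. Since $a\le1$,

$$\mathbb E|w^\top Z|^a\le\mathbb EL\cdot\mathbb E|u_1|^a\cdot\sup_\theta\mathbb E_\theta|Z^1|^a\le C.$$

Markov's inequality now gives $\mathbb E(f_\alpha-T')^2\le C\|\Xi\|_\infty^2(M-1)^{-a}$. Taking $M=1+e^{Ck}$ with $C$ large, we obtain

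$$R(f_\alpha)^{1/2}\le B+C_\eta e^{-k},\qquad\|\alpha\|_\infty\le C_\eta e^{C_0k},$$

for some $C_0\ge1$ that does not depend on $\eta$.

Finally, set $k=c\log n$ with $c=1/(8C_0)$, and choose $\eta$ small in terms of $\varepsilon$. Squaring, and using $\Lambda\le\|g\|_\infty^2$, gives (7). ∎

### A.3 Generalization and optimization error

**Proof of Proposition 5.1.** Let $\alpha_i$ be the value of $\alpha$ for the $i$th unit, and put $a^\circ=n^{-1/2}(\alpha_1,\dots,\alpha_n)^\top$. Then $|a^\circ|\le\|\alpha\|_\infty$. The function $a^{\circ\top}X$ is an average of $n$ independent terms with mean $f_\alpha$, so

$$\mathbb ER(a^{\circ\top}X)\le R(f_\alpha)+\|\alpha\|_\infty^2/n.$$

Let $s=N^{-1/2}$, and let $r_t$ and $r_t^\circ$ be the residuals of $a_t$ and $a^\circ$ on the $t$th simulation. Since $|X|\le1$,

$$|a_{t+1}-a^\circ|^2-|a_t-a^\circ|^2\le-2s\,r_t(r_t-r_t^\circ)+s^2r_t^2\le-s(1-s)r_t^2+s(r_t^\circ)^2. \tag{14}$$

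Each simulation is independent of the past, so $\mathbb Er_t^2=\mathbb ER(a_t^\top X)$. Sum (14) over $t$, take expectations, divide by $s(1-s)N$, and use the convexity of $R$. ∎

### A.4 Joint results

**Proof of Theorem 6.1.** Insert Proposition 4.6 into Proposition 5.1. The additional terms are at most $C_\varepsilon n^{-1/4}$, which proves (i). Parts (ii) and (iii) are Propositions 4.2 and 4.4. ∎

**Proof of Theorem 6.2.** (i) By (P1),

$$\Lambda(k,m)^{1/2}\le\{\mathcal V(g)/m\}^{1/2}+Ce^{-ck}.$$

For large $\kappa$, Theorem 6.1(i) therefore gives $\limsup_m m\,\mathbb ER(\hat f)\le(1+\varepsilon)\mathcal V(g)$. The required $\kappa$ does not depend on $\varepsilon$, so we may let $\varepsilon\to0$.

Inequality (14) with $a^\circ=0$ shows that $|a_t|\le N^{1/4}\|g\|_\infty$. In particular, $\hat f$ is bounded. Since $R(f_m^*)\le R(\hat f)$, Proposition 3.3 gives both limits and (4).

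To prove (8), consider the holomorphic function

$$U(\zeta)=\mathbb E\int\{\hat f(z)-g(\zeta)\}^2\prod_{i=1}^mp_\zeta(z^i)\,dz,$$

which equals $\mathbb ER_\theta(\hat f)$ at real $\theta$. Expand the square. A product $x_ix_{i'}$ depends on at most $L_i+L_{i'}$ replicates, where $L_i$ is the order of unit $i$. By (9), its integral has modulus at most $(5/4)^{L_i+L_{i'}}$. The linear terms are bounded in the same way. Since $\mathbb E(5/4)^{2L}<\infty$, we get $|U|\le Cn^2\sqrt N$ on $\Theta^r$.

By (P1), $U$ is within $1/m$ on $\Theta$ of a polynomial $Q$ of degree at most $C_\kappa\log m$. Then $\int|Q|\,d\Pi\le\mathbb ER(\hat f)+1/m\le C/m$ for large $m$, and (P3) gives (8).

(ii) The classes increase with $n$, so we may assume $\kappa\ge1$. Since $E_k^2\le\Lambda(k,m)$, Theorem 6.1 gives $E_{C\log n}^2=O(m^{-\gamma}+m^{-2})$. Hence $E_k$ decays geometrically, and (P4) applies. ∎

### A.5 Rate discussion

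**Proof of Corollary 6.3.** Averaging a function $h$ over $\theta_2,\dots,\theta_p$ does not increase $\|h-g\|_\Pi$, $\|\partial_1h\|_\Pi$ or, for a polynomial, its degree. The eigenvalues of $I_\theta$ are bounded above and below. Up to constants, we may therefore compute $\Lambda$ and $\inf J_m$ with functions of $\theta_1$ alone and $I_\theta=1$.

(i) The variable $\theta_1=\tau^2$ has a $\mathrm{Beta}(1/2,1)$ law, so Assumption 2.1 holds. For integer $k$, $E_k$ is the $L^2$ error of the best approximation to $|\tau|$ on $[-1,1]$ by polynomials of degree $2k$.

For $j\ge1$, the integral of $|\tau|$ against the Legendre polynomial of degree $2j$ has modulus

$$\frac{2(2j-2)!}{4^j(j-1)!\,(j+1)!}\asymp j^{-5/2}.$$

The orthonormal coefficients are thus of order $j^{-2}$, and $E_k^2\asymp(1+k)^{-3}$.

Let $Q_j$ be the projection of $g$ onto $\mathcal Q_j$. By (P3), $\|(Q_{2j}-Q_j)'\|_\Pi\le Cj^{1/2}$. Summing over powers of two gives

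$$\Lambda(k,m)\le C\{(1+k)^{-3}+(1+k)/m\}.$$

Theorem 6.1(i) now yields $R^*_{n,m}\le C(\log n)^{-3}$ for $n\le\exp(m^{1/4})$. By monotonicity in $n$, we have $R(f_m^*)\le R^*_{n,m}\le Cm^{-3/4}$ for larger $n$.

For the lower bound, put $t=m^{-1/2}/2$ and write $h(\theta_1)=\sqrt t\,H(\theta_1/t)$. The interval $[t,2t]$ alone gives

$$J_m(h)\ge c\,t^{3/2}\int_1^2\{(H(x)-\sqrt x)^2+H'(x)^2\}\,dx\ge c\,m^{-3/4}.$$

The last step uses Poincaré's inequality and the fact that $\sqrt x$ is not constant. Lemma 3.2 gives $R(f_m^*)\ge cm^{-3/4}$. Also $\Lambda(k,m)\ge c\{(1+k)^{-3}+m^{-3/4}\}$, and Theorem 6.1(ii) gives the lower bound on $R^*_{n,m}$.

For two hidden layers, $2m$ ReLU units compute $Y=m^{-1}\sum_i|Z_1^i|$, which has mean $\{2(1+\tau^2)/\pi\}^{1/2}$. Thus $\xi=\pi Y^2/2-1-\tau^2$ satisfies $\mathbb E_\theta\xi^2\le C/m$. For $y\ge0$, let $G(y)$ be the square root of $\pi y^2/2-1$ after clipping to $[0,1]$. Then $|G(Y)-\tau|^2\le\min(|\xi|,\xi^2/\tau^2)$, so

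$$R(G(Y))\le C\int_0^1\min\{m^{-1/2},(m\tau^2)^{-1}\}\,d\tau\le Cm^{-3/4}.$$

The function $G$ increases continuously from $0$ to $1$. Linear interpolation at the levels $0,1/m,\dots,1$ has error at most $1/m$ and uses $m+1$ further units.

(ii) Run the proof of Proposition 4.2 on the box with $\theta_1\in[0,1]$, using a fixed partition. For small $\delta$, all cells have prior mass bounded below independently of $\delta$. Hence $E_{C\log n}^2\le4R^*_{n,m}$, with $C$ independent of $\delta$.

The hypothesis then implies $E_k=O(e^{-k/(2C\kappa)})$. By (P4), $\sqrt{\theta_1}$ is holomorphic inside the Bernstein ellipse of $[\delta^2,1]$ with parameter $e^{1/(2C\kappa)}$. The origin cannot lie inside this ellipse, and it lies on the ellipse with parameter $(1+\delta)/(1-\delta)$. Thus $e^{1/(2C\kappa)}\le(1+\delta)/(1-\delta)$, which gives $\kappa\ge c/\delta$. ∎

**Proof of Proposition 6.4.** Let $Z\sim P_\theta^m$ and $Z'\sim P_{\theta'}^m$ be independent. Put

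$$Y=(|Z|^2,|Z'|^2,Z^\top Z')/D,\qquad G(\theta,\theta')=\mathbb EF(Y).$$

The means $(\operatorname{tr}\Sigma_\theta/d,\operatorname{tr}\Sigma_{\theta'}/d,0)$ have a compact neighborhood $K$ inside the domain of analyticity of $F$. Bernstein's inequality and the moments of the chi-square law give

$$\mathbb P(Y\notin K)\le Ce^{-cm},\qquad \mathbb E(1+|Y|)^j\le C^j\quad(0\le j\le m).$$

Let $l=c_1k$ with $c_1$ small. By (P1) and (P2), there is a polynomial $\tilde F$ of degree at most $l$ that is within $Ce^{-cl}$ of $F$ on $K$ and satisfies $|\tilde F(y)|\le Ce^{Cl}(1+|y|)^l$. The Cauchy–Schwarz inequality gives

$$|G-\mathbb E\tilde F(Y)|\le Ce^{-cl}+Ce^{Cl-cm}\le Ce^{-ck}.$$

Fix $\theta'$. By Wick's formula, $\mathbb E\tilde F(Y)$ is a polynomial of degree at most $l$ in the covariance matrix of $Z^1$. It is bounded by $Ce^{Cl}$ on a fixed ball of positive definite matrices. By (P2), as a function of $\theta$ it is holomorphic and bounded by $Ce^{Cl}$ on $\Theta^r$. For small $c_1$, (P1) then shows that $G(\cdot,\theta')$ is uniformly within $Ce^{-ck}$ of an element of $\mathcal Q_k$.

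Choose $h$ of unit norm in $L^2(\Pi)$, orthogonal to $\mathcal Q_k$, with $\langle g,h\rangle_\Pi=E_k$. The reproducing property gives

$$\langle b_f,h\rangle_\Pi^2\le\|f\|_{\mathcal K}^2\iint G(\theta,\theta')h(\theta)h(\theta')\,\Pi(d\theta)\Pi(d\theta')\le C\|f\|_{\mathcal K}^2e^{-ck}.$$

The first claim follows from $E_k\le\|g-b_f\|_\Pi+|\langle b_f,h\rangle_\Pi|$.

Along gradient flow, $\int_0^t\|\dot f_s\|_{\mathcal K}^2\,ds$ is at most the initial empirical risk. Hence $\|f_t\|_{\mathcal K}^2\le t\|g\|_\infty^2$. In the nugget example, take $k=C\log(2+t)$ with $C$ large. If $k\le m$, the first claim gives $R(f_t)\ge ck^{-3}$. Otherwise $R(f_t)\ge R(f_m^*)\ge cm^{-3/4}\ge ck^{-3}$.

It remains to check the neural tangent kernel. It is built recursively from sums and products of bivariate Gaussian expectations of the activation and its derivative. Such expectations are analytic in a non-singular covariance matrix. The first covariance matrix is non-singular when $y^2<xx'$. Non-singularity passes to each later layer, because non-constant continuous functions of the two coordinates of a non-degenerate Gaussian pair are linearly independent. The Lipschitz property gives polynomial growth. ∎

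## B Proofs of applicability to examples

**Proof of Lemma 3.4.** *Gaussian models.* Both correlation functions are strictly positive definite and analytic in their parameters. The diagonal of $\Sigma_\theta$ determines $\theta_1$.

The Matérn correlation has a positive derivative in $\theta_2$ at non-zero distances, because $(x^\nu K_\nu)'=-x^\nu K_{\nu-1}<0$. For the powered exponential, $\log\{-\log\tilde C(h)\}=\theta_3\log(h/\theta_2)$ at two distances determines $(\theta_2,\theta_3)$ smoothly. Hence (3) is a Gaussian covariance model.

In any such model, $|p_\zeta(z)|\le Ce^{-c|z|^2}$ for $\zeta$ near $\Theta$. The information in direction $v$ is $\frac12\operatorname{tr}\{(\Sigma_\theta^{-1}\partial_v\Sigma_\theta)^2\}>0$. Assumption 3.1 follows.

*Max-stable models.* Both exponent measures have a positive density $\lambda_\theta$ on $(0,\infty)^d$. It is homogeneous of order $-d-1$ and satisfies $\int_{x_j>1}\lambda_\theta=1$. The density of $Z^1$ is (Dombry et al., 2017)

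$$p_\theta(z)=e^{-V_\theta(z)}\sum_{\mathcal B}\prod_{B\in\mathcal B}\int_{x_{B^c}\le z_{B^c}}\lambda_\theta(z_B,x_{B^c})\,dx_{B^c},\qquad V_\theta(z)=\int_{x\not\le z}\lambda_\theta(x)\,dx, \tag{15}$$

where $\mathcal B$ runs over the partitions of $\{1,\dots,d\}$.

Put $x_*=\min_jx_j$ and $y_j=\log(x_j/x_*)$. Fix $\theta_0\in\Theta$. We claim that $\lambda_\zeta$ is holomorphic on a complex ball about $\theta_0$ and that, for some $s>1$,

$$|\lambda_\zeta(x)|\le C\,x_*^{-1}\Big(\prod_jx_j^{-1}\Big)\exp\Big(-s\sum_jy_j\Big). \tag{16}$$

For the logistic model,

$$\lambda_\zeta(x)=\prod_{i=1}^{d-1}\Big(\frac i\zeta-1\Big)\;x_*^{-1}\Big(\prod_jx_j^{-1}\Big)\Big(\sum_je^{-y_j/\zeta}\Big)^{\zeta-d}\exp\Big(-\sum_j\frac{y_j}\zeta\Big).$$

For $\zeta$ near $\theta_0$, the inner sum stays within $1/2$ of $[1,d]$, uniformly in $y$. Also $\operatorname{Re}(1/\zeta)\ge s>1$. This proves (16).

For the Brown–Resnick model, $\lambda_\theta(x)$ equals $x_1^{-1}\prod_jx_j^{-1}$ times a non-degenerate normal density evaluated at $(y_j-y_1)_{j\ge2}$. Its mean and covariance are linear in $\Gamma$ (Engelke and Hitz, 2020). The Gaussian decay persists for complex $\zeta$ near $\theta_0$, which again gives (16).

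Integrating over $\log x_*$ shows that the right side of (16) has finite mass on $\{x_j>1\}$, since $\exp(y_j-s\sum_iy_i)$ is integrable. By dominated convergence, we can shrink the ball so that

$$\int_{x_j>1}\sup_\zeta|\lambda_\zeta-\lambda_{\theta_0}|\,dx\le\frac1{4d},\qquad j=1,\dots,d.$$

The function $\lambda^+=\sup_\zeta|\lambda_\zeta|$ is homogeneous, so it is the exponent density of a max-stable law $P^+$. Let $V^+$ and $p^+$ be given by (15) for this law. By homogeneity, $V^+-\operatorname{Re}V_\zeta\le(2d)^{-1}\sum_jz_j^{-1}$. Therefore

$$|p_\zeta(z)|\le\exp\Big(\frac1{2d}\sum_j\frac1{z_j}\Big)p^+(z), \tag{17}$$

and (15) is holomorphic in $\zeta$ outside the null set where $p^+=\infty$.

Under $P^+$, the reciprocal of each coordinate is exponential with rate at least one. Hölder's inequality and (17) give $\int|p_\zeta|\le2$. Covering $\Theta$ by finitely many balls proves conditions 1 and 2. Condition 4 holds with $a=1/2$.

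Finally, $-\log\mathbb P_\theta(Z_i^1\le1,Z_j^1\le1)$ equals $2^\theta$ in the logistic model and $2\Phi(\sqrt{\Gamma_{ij}}/2)$ in the Brown–Resnick model. These probabilities form an injective immersion of $\Theta$. So the model is identifiable, and no directional derivative of $p_\theta$ vanishes in $L^1$. This is condition 3. ∎

**Proof of Lemma 4.5.** Fix $\theta_0\in\Theta$. It suffices to find $\nu\in\{1,2\}$ such that, for all $u$ and all $\zeta$ in a ball about $\theta_0$,

$$1-|\hat p_{\theta_0}(u)|\ge c\min(1,|u|^\nu),\qquad|\hat p_\zeta(u)-\hat p_{\theta_0}(u)|\le C\min(1,|u|^\nu). \tag{18}$$

Indeed, the Schwarz lemma adds a factor $C|\zeta-\theta_0|$ to the second bound. Then $|\hat p_\zeta|\le1$ on a smaller ball, and finitely many such balls cover $\Theta$.

For $|u|$ bounded away from zero, (18) follows from the absolute continuity of $P_{\theta_0}$, the Riemann–Lebesgue lemma and (9). It remains to treat small $u$.

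*Constant mean.* Take $\nu=2$. The first bound holds because the covariance matrix is non-singular. By the identity theorem, $\int zp_\zeta\,dz$ is constant in $\zeta$. Hence

$$\hat p_\zeta(u)-\hat p_{\theta_0}(u)=\int(e^{iu^\top z}-1-iu^\top z)(p_\zeta-p_{\theta_0})\,dz=O(|u|^2).$$

This case includes the Gaussian covariance models.

*Max-stable models.* Take $\nu=1$. Max-stable vectors are associated (Marshall and Olkin, 1983). The exponential factor in (17) is decreasing in $z$, while $\mathbf 1\{|z|>t\}$ is increasing. Hence

$$\int_{|z|>t}|p_\zeta|\,dz\le2P^+(|z|>t)\le C/t.$$

The margins do not depend on the parameter, so

$$\hat p_\zeta(u)-\hat p_{\theta_0}(u)=\int\Big\{e^{iu^\top z}-1-\sum_j(e^{iu_jz_j}-1)\Big\}(p_\zeta-p_{\theta_0})\,dz.$$

The expression in braces has modulus at most $C\min(1,|u|^2|z|^2)$. The tail bound shows that the integral is $O(|u|)$.

For the first bound in (18), write

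$$1-|\hat p_{\theta_0}(u)|^2=\mathbb E_{\theta_0}\{1-\cos u^\top(Z^1-Z^2)\}.$$

By compactness of the sphere, there are finitely many closed balls $B\subset(0,\infty)^d$ such that every unit vector $v$ satisfies $2<|v^\top x|<3$ throughout one of them. For each ball, regular variation gives $t\,\mathbb P_{\theta_0}(Z^1/t\in B)\to\int_B\lambda_{\theta_0}>0$ as $t\to\infty$.

For small $u$, the event $2<|u^\top Z^1|<3$ therefore has probability at least $c|u|$. The independent event $|u^\top Z^2|\le1$ has probability at least $1/2$. On their intersection, $1-\cos u^\top(Z^1-Z^2)\ge1-\cos1$. This proves (18). ∎
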